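# Tight Sample Complexity for Discounted MDPs with Predicted Transition Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a discounted Markov decision process with $S$ states, $N$ state-action pairs and horizon $H=(1-\gamma)^{-1}$. The learner has a generative model and a predicted transition matrix whose error $\mathrm{Dist}$ is unknown. Lyu, Jiang and Cheung stated a sample complexity bound for this problem. We show that their bound cannot hold for all predictions, and we replace it by a tight one.

Our algorithm knows neither $\mathrm{Dist}$ nor $\epsilon$. It finds an $\epsilon$-optimal policy with $\tilde O(H^3N_{\rm eff}\,\epsilon^{-2})$ samples, where $N_{\rm eff}\le N-S$ is an explicit weighted count of the actions that the prediction leaves in doubt. With high probability it is also no worse than the predicted policy, at every budget. The bound sharpens both the optimal prediction-free bound and the bound of Feng, Yin and Yang for a known error. We prove a matching lower bound for each sequence of predicted action gaps, up to a constant rescaling. We also show that not knowing the error costs a factor $\Theta(\log(N-S))$ in the worst case.

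## 1 Introduction

A discounted Markov decision process (DMDP) has a finite state set $\mathcal S$, finite action sets $\mathcal A_i$, known rewards $r_{i,a}\in[0,1]$, a discount factor $\gamma\in(0,1)$ and an unknown transition matrix $P$. A generative model returns an independent draw from any requested row $P_{i,a}$. Write $S=|\mathcal S|$, $N=\sum_i|\mathcal A_i|$ and $H=(1-\gamma)^{-1}$.

Without side information, finding an $\epsilon$-optimal policy takes $\tilde\Theta(H^3N\epsilon^{-2})$ samples [1, 2, 14]. Zurek and Chen [18] recently sharpened the upper bound to $O(H^3N\epsilon^{-2}\log(N/\delta))$ at failure probability $\delta$.

Lyu, Jiang and Cheung [10] also give the learner a predicted transition matrix $\hat P$, with unknown error
$$\mathrm{Dist}=\max_{i,a}\|P_{i,a}-\hat P_{i,a}\|_1\in[0,2].$$
Their main result [10, Theorem 2] states that an optimistic version of stochastic mirror descent [7] reaches expected error $\epsilon$ with
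$$\tilde O\Big(\max\big\{H^4S\epsilon^{-2},\ H^4N\min\{1,\mathrm{Dist}^2\}\epsilon^{-2},\ H^2N\epsilon^{-1}\big\}\Big)\tag{1}$$
samples. For poor predictions, (1) exceeds the prediction-free rate by a factor $H$. For perfect predictions, it still charges $H^4S\epsilon^{-2}$. This leaves a question: *how many samples does a prediction of a given quality save, and can they be saved without knowing that quality?*

Our answer uses the effective size $N_{\rm eff}$ of Section 1.1. Put $K=N-S$ and assume $K\ge1$.

**Impossibility results.** In Section 3 we prove a lower bound of order $H^3N_{\rm eff}\,\epsilon^{-2}\log(1/\delta)$, valid even when the error is known. A special case shows that no algorithm achieves (1) for all predictions. A second lower bound shows that an unknown error can cost an extra factor $\log K$.

**Using a prediction of unknown error.** In Section 4 we give an algorithm with sample complexity
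$$O\Big(\frac{H^3}{\epsilon^2}\,\min\big\{K,\ N_{\rm eff}(\mathrm{Dist},\epsilon)\log(2K)\big\}\,\log\frac{2K}{\delta}\Big).\tag{2}$$
When $H^2\,\mathrm{Dist}\le\epsilon$, every budget suffices, including zero. When the error is known, the factor $\log(2K)$ disappears.

**Examples.** Section 5 shows that the gain over the best earlier bounds can be unbounded. It also gives a condition on the prediction under which a stronger form of (1) is true.

### 1.1 More about the Prediction: Gaps and Effective Size

Let $\hat v$ be the optimal value vector under $\hat P$, and let $\hat\pi$ be a deterministic optimal policy under $\hat P$. The *predicted gap* of a pair is
$$g(i,a)=\hat v_i-r_{i,a}-\gamma\hat P_{i,a}\hat v\in[0,H].$$
We call the $K$ pairs with $a\ne\hat\pi(i)$ *alternatives*, and number them so that their gaps satisfy $g_1\le\dots\le g_K$. Computing the gaps takes no samples.

**Definition 1.** For $D\ge0$ and $\epsilon>0$, let
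$$w_k(D,\epsilon)=\begin{cases}1&\text{if } g_k<H^2D\text{ and }k\le S,\\ \min\{1,HD/g_k\}&\text{if } g_k<H^2D,\ k>S\text{ and }\epsilon g_k<64H^3D^2,\\ 0&\text{otherwise,}\end{cases}$$
where the minimum is $1$ if $g_k=0$. The *effective size* is $N_{\rm eff}(D,\epsilon)=\sum_{k=1}^K w_k(D,\epsilon)$.

Positive weights exceed $1/H$. The effective size is either $0$ or in $[1,K]$. It is nonincreasing in $\epsilon$. In $D$ it is nondecreasing and left-continuous, and it vanishes at $D=0$.

### 1.2 Techniques Overview: Where Do the Weights Come From?

Suppose $\mathrm{Dist}\le D$. An optimal policy then accumulates a total predicted gap below $H^2D$ (Lemma 1). In particular, alternatives with larger gaps can be discarded, as in [4]. We obtain three further savings.

1. An optimal policy uses an alternative of gap $g$ at most $H^2D/g$ times in discounted expectation. A pessimistic solver therefore needs only a fraction $HD/g$ of the usual samples there.
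2. If $g\gtrsim H^3D^2/\epsilon$, the alternative is used so rarely that its predicted row is accurate enough. We keep the action and do not sample it.
3. If few alternatives remain, we treat each stretch of $\hat\pi$ between them as one transition. Long stretches cost more to sample, but fewer of them fit in the horizon. This removes any additive term in $S$.

One solver handles all three cases. It computes the largest value vector that passes a statistical test at every state where a choice remains.

### 1.3 Related Work

The closest work besides [10] is that of Feng, Yin and Yang [4]. They assume a known error bound, discard actions with large predicted gaps, and pay $\tilde O(H^3\epsilon^{-2})$ for each remaining action. Appendix A gives a detailed comparison.

Qu et al. [12] show that a slightly shifted model does not help in the worst case for online episodic learning. This is analogous to the zero-gap case of our Theorem 1. Jiang [6] studies models with a few wrong rows, and Golowich and Moitra [5] study regret with predicted $Q$-values.

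Several of our tools are borrowed.

- Freezing the value of one state is the absorbing-MDP method of Agarwal, Kakade and Yang [1]. Using monotonicity to avoid a union bound over the frozen value is the idea of Bellman residual bracketing, due to Zurek and Chen [18]. Lemma 2 is a one-sided form of it.
- That pessimism needs good data only along a comparator policy is known from offline learning [9, 13].
- Our tests are the betting tests of [17], and our stretches are options in the sense of [15]. The final comparison with $\hat\pi$ follows [16].
- The lower bounds use change of measure [8, 11] and the self-loop gadget of [2]. Theorem 2 adapts the argument of Carpentier and Locatelli [3].

### 1.4 Notations

The symbols $O,\Omega,\Theta$ hide absolute constants, and a tilde also hides logarithms. For a distribution $Q$ and a function $f$, $Qf$ is the mean of $f$ under $Q$. Binary relative entropy is $\mathrm{kl}$. Constants are not optimized.

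## 2 Preliminaries

### 2.1 Value Function

Let $v^\pi$ be the true value vector of a stationary policy $\pi$, and let $v^*$ be the optimal one. Given an initial distribution $q$, put $v^\pi(q)=q^\top v^\pi$. As in [10], $\pi$ is *$\epsilon$-optimal* if $v^\pi(q)\ge v^*(q)-\epsilon$.

Let $d_i^\pi(z)$ be the expected discounted number of uses of the pair $z$ from state $i$, so that $\sum_zd_i^\pi(z)=H$. For every vector $v$, telescoping gives
$$v_i^\pi-v_i=\sum_{(j,a)}d_i^\pi(j,a)\,\big[r_{j,a}+\gamma P_{j,a}v-v_j\big].\tag{3}$$

**Lemma 1.** Suppose $\mathrm{Dist}\le D$, and let $\pi^*$ be a deterministic optimal policy. For every state $i$,
$$v_i^*-v_i^{\hat\pi}+\sum_zd_i^{\pi^*}(z)\,g(z)\le\gamma H^2D.$$
If $D>0$, then $g(i,\pi^*(i))<H^2D$ for all $i$. If $N_{\rm eff}(D,\epsilon)=0$, then $\hat\pi$ is optimal.

The proof is in Appendix C.1.

### 2.2 Stopped-Process Formulation

Add two terminal symbols $\top$ and $\bot$. A *step* at a pair $z$ leads

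- to $\top$ with probability $(1-\gamma)r_z$,
- to $\bot$ with probability $(1-\gamma)(1-r_z)$,
- to a state drawn from $P_z$ with probability $\gamma$.

Simulating a step costs at most one sample. A *run* takes steps until it reaches a terminal symbol. A run of $\pi$ from $i$ has mean length $H$, uses $z$ on average $d_i^\pi(z)$ times, and ends in $\top$ with probability $v_i^\pi/H$.

## 3 Impossibility Results

Algorithms in this section may sample adaptively and may return randomized policies.

**Theorem 1.** Let $\gamma\in[1/2,1)$, $S\ge5$, $D\in(0,2]$, $0<\epsilon\le\min\{H,H^2D\}/200$ and $0<\delta\le1/16$. Let $0\le g_1\le\dots\le g_K\le H/16$ be arbitrary. There are action sets, rewards, an initial distribution and a prediction with $S$ states and exactly these gaps, such that the following holds.

If an algorithm uses at most $T$ samples and is $\epsilon$-optimal with probability at least $1-\delta$ whenever $\mathrm{Dist}=D$, then
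$$T\ge10^{-5}\,\frac{H^3\,N_{\rm eff}(D/3200,\epsilon)}{\epsilon^2}\,\ln\frac1\delta .$$

In the construction, one mispredicted row erases the gaps of many alternatives at once. The learner must then examine each of them, at a cost proportional to its weight.

**Corollary 1.** No algorithm achieves (1) for all predictions. In particular, Theorem 2 of [10] is false as stated.

*Proof.* In Theorem 1, take $\gamma=1/2$, $S=5$, $K\ge100$, all gaps zero, $\epsilon=1/K$, $D=50/K$ and $\delta=1/16$. The effective size is $K$. By Markov's inequality, a policy with expected error $\epsilon/16$ is $\epsilon$-optimal with probability at least $15/16$. Finding one therefore takes $\Omega(K^3)$ samples. At accuracy $\epsilon/16$, the bound (1) is $\tilde O(K^2)$. ∎

This special case is essentially the classical bandit lower bound [11]. Appendix A.1 locates the faulty step in [10].

The next theorem concerns algorithms that must serve several error levels with one budget.

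**Theorem 2.** Let $\gamma\in[1/2,1)$, $K\ge2$ and $0<\delta\le1/16$. There are a prediction with $K$ alternatives and pairs $(D^{(k)},\epsilon^{(k)})$, $1\le k\le K$, with
$$H^3N_{\rm eff}(D^{(k)},\epsilon^{(k)})/(\epsilon^{(k)})^2\le6\cdot10^6HK\qquad\text{for all }k,$$
such that the following holds. Suppose an algorithm uses at most $T$ samples and, for every $k$, is $\epsilon^{(k)}$-optimal with probability at least $1-\delta$ whenever $\mathrm{Dist}=D^{(k)}$. Then
$$T\ge\frac38\,HK\,\ln\frac{K+1}{2}\,\ln\frac1\delta .$$

Both theorems are proved in Appendix B.

## 4 Leveraging the Prediction

We first design Certified Value Descent (CVD), which takes an error bound $D$, an accuracy $\epsilon\in(0,2H]$ and a confidence parameter $L\ge1$. We then remove the need to know $D$ and $\epsilon$.

### 4.1 Tests

Set
$$\lambda=\frac{\epsilon}{16H}\le\frac18,\qquad n=\frac{256HL}{\lambda^2},\qquad M=\Big\lceil\frac{8H}{\lambda}\Big\rceil .$$
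Call the $k$-th alternative *live* if $g_k<H^2D$. If at most $S$ alternatives are live, let $X$ be the set of their states. Otherwise let $X=\mathcal S$. In both cases $|X|\le N_{\rm eff}(D,\epsilon)$. Put $\bar X=X\cup\{\top,\bot\}$.

Let $Z$ consist of the live alternatives, with their weights from Definition 1, and the pairs $(x,\hat\pi(x))$ for $x\in X$, with weight $1$. Write $w_z$ for the weight of $z\in Z$. If $X\ne\mathcal S$, all these weights equal $1$.

An *excursion* from $z\in Z$ takes a step at $z$ and then follows $\hat\pi$ until it is in $\bar X$. Let $Q_z$ be the law of its endpoint and $\bar\tau_z\in[1,H]$ its mean length. If $X=\mathcal S$, every excursion is a single step.

Each $z\in Z$ accepts or rejects functions $f:\bar X\to[-1,1]$, as follows.

#### 4.1.1 Sampled Tests

If $w_z>0$, we call $z$ *sampled*. Simulate independent excursions from $z$, with fresh samples, for $\lfloor nw_z\rfloor$ steps in total. Let $Y_{z,1},\dots,Y_{z,n_z}$ be the endpoints of the completed excursions. The pair *accepts* $f$ if
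$$\prod_{t=1}^{n_z}\big(1+\lambda f(Y_{z,t})\big)\ge e^L .$$

#### 4.1.2 Predicted Tests

If $w_z=0$, we call $z$ *trusted*. This happens only when $X=\mathcal S$. Let $\hat Q_z$ be the law of one step at $z$ under $\hat P$. The pair *accepts* $f$ if $\hat Q_zf\ge D/2$.

If $\mathrm{Dist}\le D$ and the values of $f$ lie in an interval of length $1$, then
$$|Q_zf-\hat Q_zf|\le D/2.\tag{4}$$

Both tests are monotone: a pair that accepts $f$ also accepts every $f'\ge f$.

### 4.2 Algorithm Description

A *grid vector* is a map $u:\bar X\to\{0,1/M,\dots,1\}$ with $u(\top)=1$ and $u(\bot)=0$. It is *certified at* $x\in X$ if $u(x)=0$, or if some pair of $Z$ at state $x$ accepts the function $u-u(x)$.

> **Algorithm 1: CVD$(D,\epsilon,L)$**
>
> 1. If $N_{\rm eff}(D,\epsilon)=0$, return $\hat\pi$.
> 2. Simulate the excursions of Section 4.1.1.
> 3. Start with $u=1$ on $X$. While $u$ is not certified at some $x$, lower $u(x)$ by $1/M$. Call the result $\underline u$.
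> 4. At each $x\in X$ with $\underline u(x)>0$, choose the action of a pair at $x$ that accepts $\underline u-\underline u(x)$. Follow $\hat\pi$ at all other states. Return this policy.

Step 3 makes at most $|X|M$ updates.

The adaptive algorithm tries geometrically spaced effective sizes. For each size it assumes the largest error that it can afford. It then compares the resulting policies by simulation. Let $C_0=2^{17}$ and $J=1+\lceil\log_4K\rceil$, and note that $J\le K$.

> **Algorithm 2: Adaptive CVD$(T,\delta,q)$**
>
> 1. Set $L=\ln(13K/\delta)$ and $m=\lfloor T/(54JH)\rfloor$. If $m<L$, return $\hat\pi$.
> 2. For $\ell=0,\dots,J-1$, set $\epsilon_\ell=2^\ell\sqrt{3C_0H^3LJ/T}$ and $D_\ell=\max\{D\in[0,2]:N_{\rm eff}(D,\epsilon_\ell)\le4^\ell\}$. Also set $\epsilon_J=\sqrt{3C_0H^3LK/T}$ and $D_J=2$.
> 3. For $\ell=0,\dots,J$, let $\pi_\ell=\mathrm{CVD}(D_\ell,\epsilon_\ell,L)$ if $\epsilon_\ell\le2H$, and $\pi_\ell=\hat\pi$ otherwise.
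> 4. For each candidate $\hat\pi,\pi_0,\dots,\pi_J$, simulate $m$ fresh runs from $q$ and record the frequency of $\top$. If some candidate needs more than $6Hm$ steps, stop and return $\hat\pi$.
> 5. Put $\zeta=\sqrt{L/(2m)}$. If the highest frequency exceeds that of $\hat\pi$ by more than $2\zeta$, return a candidate attaining it. Otherwise return $\hat\pi$.

The maximum in Step 2 exists by monotonicity and left-continuity.

### 4.3 Analysis for Sample Complexity

In the next two lemmas, assume $\mathrm{Dist}\le D$ and $N_{\rm eff}(D,\epsilon)>0$, and let $\pi$ be the output of CVD.

**Lemma 2.** With probability at least $1-|Z|e^{-L}$, we have $\underline u(x)\le v^\pi_x/H$ for all $x\in X$.

**Lemma 3.** With probability at least $1-2|X|e^{-L}$, we have $\underline u(x)\ge v^*_x/H-4\lambda$ for all $x\in X$.

They give the bound for a known error.

**Theorem 3.** CVD$(D,\epsilon,L)$ always uses at most $C_0H^3L\,N_{\rm eff}(D,\epsilon)\,\epsilon^{-2}$ samples. If $\mathrm{Dist}\le D$, its output satisfies $\|v^*-v^\pi\|_\infty\le\epsilon/4$ with probability at least $1-4Ke^{-L}$.

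Our main result needs no knowledge of the error.

**Theorem 4.** For every DMDP, prediction, initial distribution $q$, budget $T$ and $\delta\in(0,1)$, Algorithm 2 uses at most $T$ samples. Its output $\bar\pi$ has the following properties.

**(a)** With probability at least $1-\delta$,
$$v^{\bar\pi}(q)\ge v^{\hat\pi}(q)\ge v^*(q)-H^2\,\mathrm{Dist}.$$

**(b)** For every $\epsilon>0$ such that
$$T\ge3C_0\,\frac{H^3}{\epsilon^2}\,\min\big\{K,\ J\,N_{\rm eff}(\mathrm{Dist},\epsilon)\big\}\,\ln\frac{13K}{\delta},\tag{5}$$
the policy $\bar\pi$ is $\epsilon$-optimal with probability at least $1-\delta$.

The proofs are in Appendix C. We add four observations.

First, under (5) the expected error is at most $\epsilon+\delta H$. Taking $\delta\le\epsilon/H$ therefore covers the criterion of [10].

Second, even for an arbitrarily bad prediction, $O(H^3K\epsilon^{-2}\log(2K/\delta))$ samples suffice. This is the rate of [18] with $N-S$ in place of $N$.

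Third, suppose $\delta\le1/K$. In the range of Theorem 1, Theorems 1 and 3 then match up to absolute constants multiplying $T$ and $D$. Theorem 2 shows that the factor $J$ in (5) cannot be replaced by $o(\log K)$. For larger $\delta$, a further gap of $O(\log K)$ remains.

Fourth, (5) describes when a given budget is enough, as does (1). The learner need not be able to verify that it holds.

### 4.4 Sketch Proof for Lemmas 2 and 3

For Lemma 2, the difficulty is that $\underline u$ depends on the data used to test it. We freeze the value of $x$ at $\theta$ and solve at the other states. The function tested at $x$ is then independent of the data at $x$, and it decreases in $\theta$. A false acceptance for any $\theta$ thus implies a false acceptance for one particular $\theta$.

For Lemma 3, it suffices to exhibit one certified vector close to $v^*/H$. We charge each excursion for the scarcity of its data, and subtract $\lambda$ times the expected total charge from $v^*/H$. By Lemma 1, that total is at most $2$. We then apply a slightly convex function, whose curvature pays for the variance in every test. This plays the role of the total-variance argument of [2].

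## 5 Examples

We evaluate the bound on three gap sequences. In the first two, take $D=H^{-2}$ and $\epsilon<1$. There, the bounds of [4] and [18] are both at least of order $H^3K\epsilon^{-2}$.

**Evenly spread gaps.** If $g_k=k/K$, then
$$N_{\rm eff}(D,\epsilon)\le S+\int_0^K\min\Big\{1,\frac{K}{Ht}\Big\}\,dt=S+\frac{K(1+\ln H)}{H}.$$
For $S\le K/H$, our bound is $\tilde O(H^2K\epsilon^{-2})$. This saves a factor $H$, up to logarithms.

**Equal gaps.** If every gap is $1/2$ and $\epsilon\ge128/H$, then $N_{\rm eff}(D,\epsilon)=\min\{S,K\}$. No alternative is discarded, yet $\tilde O(H^3S\epsilon^{-2})$ samples suffice. The saving $K/S$ is unbounded.

**A condition that gives the shape of (1).** Suppose $g_k\ge H\sqrt{k/K}$ for all $k$, and let $D$ be arbitrary. Live alternatives have $k<KH^2D^2$, and $w_k\le D\sqrt{K/k}$ for $k>S$. Hence $N_{\rm eff}\le S+2HKD^2$, and Theorem 4 gives
$$\tilde O\big(H^3S\epsilon^{-2}+H^4N\min\{H^{-1},\mathrm{Dist}^2\}\,\epsilon^{-2}\big).$$
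Compared with (1), the first term is smaller by a factor $H$, the second saturates earlier, and the third is absent.

## Appendix A: More Detailed Discussion of Existing Work

### A.1 Comparing with Lyu, Jiang and Cheung

The dual gradient estimator of [10] averages all samples collected so far. The earlier samples also determine the current iterates. The proof of their Lemma 3 treats the estimator's error as having mean zero given the past, but this holds only for the newest sample's contribution. Corollary 1 shows that no other argument can restore the conclusion.

Our results also identify the best bound that depends only on the parameters in (1). If $H^2\,\mathrm{Dist}\le\epsilon$, it is zero. In the range of Theorem 1 it is $\tilde\Theta(H^3(N-S)\epsilon^{-2})$, as the case of zero gaps shows. Any gradual dependence on $\mathrm{Dist}$ must therefore use further features of the prediction, such as its gaps.

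Our statements about [10] refer to the arXiv version of February 2025. What appears to be a conference version was presented at ICML 2026 as *Efficiently Solving Discounted MDPs via Predictions with Unknown Prediction Errors*. We have not examined its full text. Theorem 1 applies to every algorithm in this model.

### A.2 Comparing with Feng, Yin and Yang

For known $D$, Theorem 1 of [4] states the bound $\tilde O(H^3\bar N\epsilon^{-2}\log(1/\delta))$. Here $\bar N$ counts the pairs, at states with several actions, whose predicted gap is below $2\min\{H,H^2D\}-\epsilon/(2H)$. Their model also allows errors in the rewards, which are known here and in [10].

In the nontrivial range $\epsilon<\min\{H,H^2D\}$, every live alternative is counted in $\bar N$. Hence $N_{\rm eff}\le\bar N$, and Section 5 shows that the ratio can be arbitrarily large. Theorem 3 uses the same all-states criterion as [4].

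Their lower bound counts actions without weights, and they show near-tightness under a large-gap condition. It is comparable to the case $S\ge K$ of our Theorem 1, where every weight is $0$ or $1$.

## Appendix B: Proofs for Section 3

### B.1 An Auxiliary Result

We use the following form of [8, Lemma 1]. Suppose $P^\circ$ and $P'$ differ only in row $t$, and an algorithm with a bounded budget samples that row $T_t$ times. For every event $E$ determined by its output,
$$\mathbb E_{P^\circ}[T_t]\ \mathrm{KL}(P^\circ_t\|P'_t)\ge\mathrm{kl}\big(\Pr\nolimits_{P^\circ}(E),\Pr\nolimits_{P'}(E)\big).$$

**Lemma 4.** For $k$ in a finite set $I$, let $P^k$ differ from $P^\circ$ only in row $t_k$. Suppose the rows $t_k$ are distinct and $\mathrm{KL}(P^\circ_{t_k}\|P^k_{t_k})\le\eta_k$. Let $E_k$ be disjoint sets of policies, and let $\delta\le1/16$. If an algorithm with budget $T$ returns a member of $E_k$ with probability at least $1-\delta$ under each $P^k$, then
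$$T\ge\frac14\ln\frac1\delta\,\Big(\sum_{k\in I}\eta_k^{-1}-\max_{k\in I}\eta_k^{-1}\Big).$$

*Proof.* All but at most one $k$ satisfy $\Pr_{P^\circ}(E_k)\le1/2$. For these,
$$\eta_k\,\mathbb E_{P^\circ}[T_{t_k}]\ge\mathrm{kl}(\tfrac12,1-\delta)\ge\tfrac12\ln\tfrac1{4\delta}\ge\tfrac14\ln\tfrac1\delta .$$
Divide by $\eta_k$ and sum. ∎

### B.2 Proof for Theorem 1

Put $D'=D/3200$ and $w_k=w_k(D',\epsilon)$, and set $w_0=1$, $g_0=0$. Let
$$I=\{k\in\{0,\dots,K\}:w_k>0\}\setminus\{S-3,\dots,S\}.$$
The removed indices have total weight at most $4$. If that weight is positive, then $1\in I$ and $w_1=1$. Therefore
$$\sum_{k\in I\setminus\{0\}}w_k\ge N_{\rm eff}(D',\epsilon)/5.\tag{6}$$

Define $\phi=\gamma HD/(2+\gamma HD)$. For $k\in I$, define
$$\rho_k=\frac1{2Hw_k},\qquad \alpha_k=\frac{2g_k}{\gamma H\phi}=\frac{2g_k}{\gamma H}+\frac{4g_k}{\gamma^2H^2D}.$$
Both are at most $1/2$, because $w_k>1/H$, $g_k\le H/16$ and $g_k<H^2D'$.

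**The prediction.** The states are $h,o,+,-,s_1,\dots,s_{S-4}$, and the process starts at $h$. State $h$ has actions $0,\dots,K$, and every other state has one action. States $+$ and $-$ are absorbing, with rewards $1$ and $0$. All other rewards are $1/2$. The remaining rows of $\hat P$ are listed below, with any unassigned probability placed on a self-loop.

- State $o$ moves to $-$ with probability $D/2$.
- Each $s_k$ moves to $+$ and to $-$ with probability $1/(4H)$ each.
- An action $k\in I$ with $1\le k\le S-4$ moves to $o$ with probability $\alpha_k$ and to $s_k$ otherwise. Its *test row* $t_k$ is the row of $s_k$.
- An action $k\in I$ with $k=0$ or $k>S$ moves to $o$ with probability $\alpha_k$, and to $+$ and $-$ with probability $\rho_k/2$ each. Its test row is $t_k=(h,k)$.
- An action $k\notin I$ moves to $-$ with probability $2g_k/(\gamma H)$.

Each test row $t_k$ gives probability $\rho_k/2$ to each of $+$ and $-$.

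Consider the vector equal to $H$ at $+$, to $0$ at $-$, to $(1-\phi)H/2$ at $o$, and to $H/2$ elsewhere. It satisfies the predicted Bellman equation at every state other than $h$. At $h$, action $k$ has value $H/2-g_k$; for $k\in I$ this uses $\gamma\alpha_k\phi H/2=g_k$. So this vector is $\hat v$, and the gaps are as required.

**The true matrices.** Let $P^\circ$ equal $\hat P$, except that $o$ moves to $h$ instead of $-$. That row has error $D$.

Put $\theta=50\epsilon/H\le1/4$. For $k\in I$, obtain $P^k$ from $P^\circ$ by giving $+$ and $-$ the probabilities $\rho_k(\frac12+\theta)$ and $\rho_k(\frac12-\theta)$ in row $t_k$. The error of that row is $50\epsilon/(H^2w_k)$. If $w_k=1$, this is at most $D/4$. Otherwise it equals $50\epsilon g_k/(H^3D')$, which is below $3200D'=D$ by Definition 1. Thus every $P^k$ has $\mathrm{Dist}=D$. Moreover,
$$\mathrm{KL}(P^\circ_{t_k}\|P^k_{t_k})=-\frac{\rho_k}2\ln(1-4\theta^2)\le4\rho_k\theta^2=\frac{5000\,\epsilon^2}{H^3w_k}=:\eta_k .$$

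**Occupancies.** Occupancies of pairs outside $\{+,-\}$ are the same under $P^\circ$ and under every $P^k$. Let $\nu_k$ be the occupancy of $t_k$, starting from $h$, when action $k$ is always played. We claim that $\nu_k\ge Hw_k/6$.

If $1\le k\le S-4$, then $w_k=1$ and
$$\nu_k\ge\frac{\gamma(1-\alpha_k)}{1/H+\gamma/(2H)}\ge\frac H6.$$
Otherwise, note that $\phi=\mathbb E[\gamma^\sigma]$, where $\sigma$ is the time needed to go from $o$ to $h$. Hence
$$\frac1{\nu_k}=\frac1H+\gamma\rho_k+\gamma\alpha_k(1-\phi)=\frac1H+\gamma\rho_k+\frac{4g_k}{\gamma H^2D}\le\frac2{Hw_k},$$
where we used $g_k/(HD')\le1/w_k$. This proves the claim.

For any policy $\pi$ and $k\in I$, put $\mu_k(\pi)=d_h^\pi(t_k)/\nu_k$. Let $\beta_k$ be the expected discount factor at the first return to $h$ after action $k$, counted as zero if there is no return. Counting visits to $h$ gives $\sum_{k=0}^Kd_h^\pi(h,k)(1-\beta_k)=1$. Row $t_k$ is reached only through action $k$, so $\mu_k(\pi)=d_h^\pi(h,k)(1-\beta_k)$. Thus $\sum_{k\in I}\mu_k(\pi)\le1$, and the sets $E_k=\{\pi:\mu_k(\pi)>1/2\}$ are disjoint.

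**Conclusion.** Apply (3) under $P^k$ to the vector equal to $H$ at $+$, to $0$ at $-$, and to $H/2$ elsewhere. The bracket in (3) equals $\gamma H\rho_k\theta$ at $t_k$, equals $-g_l$ at the actions $l\notin I$, and vanishes elsewhere. Hence
$$v_h^\pi\le\frac H2+\mu_k(\pi)G_k,\qquad G_k:=\gamma H\rho_k\theta\nu_k\ge\frac{H\theta}{24}>2\epsilon .$$
Always playing $k$ attains $H/2+G_k$. So every $\epsilon$-optimal policy for $P^k$ lies in $E_k$. The largest $\eta_k^{-1}$ is attained at $k=0$, and Lemma 4 together with (6) proves the theorem. ∎

### B.3 Proof for Theorem 2

Use the states $h,+,-,s_0,\dots,s_K$, with the rewards, absorbing states and initial state of B.2. Action $k\in\{0,\dots,K\}$ at $h$ leads to $s_k$. Put $\rho=1/(2H)$ and $\theta_k=\frac14\sqrt{k/K}$.

Under $\hat P$, state $s_k$ moves to $+$ with probability $\rho(\frac12-\theta_k)$, moves to $-$ with probability $\rho(\frac12+\theta_k)$, and otherwise stays. Action $k$ then has value $H/2-g_k$, where
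$$g_k=\frac{\gamma^2H\theta_k}{2+\gamma}\ge\frac{H\theta_k}{10}.$$

For $k\ge1$, let $P^k$ swap the two exit probabilities of $s_k$. Its error is $D^{(k)}=2\theta_k/H$. Set $\epsilon^{(k)}=H\theta_k/30$.

If $g_l<H^2D^{(k)}$, then $\theta_l<20\theta_k$, so $l<400k$. Therefore $N_{\rm eff}(D^{(k)},\epsilon^{(k)})\le400k$, and
$$H^3N_{\rm eff}(D^{(k)},\epsilon^{(k)})/(\epsilon^{(k)})^2\le400\cdot900\cdot16\,HK\le6\cdot10^6HK.$$

Under $P^k$, action $k$ beats every other action by at least $g_k\ge3\epsilon^{(k)}$. An $\epsilon^{(k)}$-optimal policy must play it with probability above $1/2$. These sets of policies are disjoint. The relative entropy of the changed row is
$$\rho\,\mathrm{kl}(\tfrac12-\theta_k,\tfrac12+\theta_k)\le\frac{4\rho\theta_k^2}{1/4-\theta_k^2}\le\frac{2k}{3HK}.$$
Lemma 4 with $P^\circ=\hat P$ gives $T\ge\frac38HK\ln(1/\delta)\sum_{k=2}^K1/k$. The sum is at least $\ln\frac{K+1}2$. ∎

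## Appendix C: Proofs for Sections 2 and 4

### C.1 Proof for Lemma 1

With $v=\hat v$, the bracket in (3) at a pair $z$ equals $\gamma(P_z-\hat P_z)\hat v-g(z)$. Since $\hat v\in[0,H]^{\mathcal S}$, the first term has absolute value at most $\gamma HD/2$. The gaps vanish along $\hat\pi$. Therefore
$$v_i^*-\hat v_i\le\frac{\gamma H^2D}2-\sum_zd_i^{\pi^*}(z)g(z),\qquad v_i^{\hat\pi}-\hat v_i\ge-\frac{\gamma H^2D}2.$$
Subtracting gives the inequality.

The second claim follows from $d_i^{\pi^*}(i,\pi^*(i))\ge1$ and $\gamma<1$. Finally, $N_{\rm eff}(D,\epsilon)=0$ forces $g_1\ge H^2D$. Then either $D=0$, so that $P=\hat P$, or $\pi^*$ uses no alternative. ∎

### C.2 Auxiliary Results

We use Ville's inequality: a nonnegative supermartingale that starts at $1$ ever reaches $e^L$ with probability at most $e^{-L}$.

We regard each sampled pair as having its own infinite sequence of independent excursions, of which the algorithm completes the first $n_z$. Ville's inequality holds uniformly in time, so $n_z$ may depend on the endpoints.

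**Lemma 5.** Let $\tau_1,\tau_2,\dots$ be independent copies of a positive integer variable $\tau$ with mean $\bar\tau$. Suppose $\Pr(\tau>t)=\gamma^t\chi(t)$ for all integers $t\ge0$, with $\chi$ nonincreasing. Then
$$\Pr(\tau_1+\dots+\tau_m>b)\le\exp\Big(\frac{m\bar\tau}H-\frac b{3H}\Big).$$

*Proof.* Let $e^s=1+1/(2H)$. Then $s\ge1/(3H)$ and $1-\gamma e^s\ge1/(2H)$. Under the law $(1-\gamma)\gamma^t$ on $t\ge0$, the increasing function $e^{st}$ and the nonincreasing function $\chi(t)$ have nonpositive covariance. So
$$\sum_{t\ge0}e^{st}\gamma^t\chi(t)\le\frac{1-\gamma}{1-\gamma e^s}\sum_{t\ge0}\gamma^t\chi(t)\le2\bar\tau .$$
Hence $\mathbb Ee^{s\tau}=1+(e^s-1)\sum_{t\ge0}e^{st}\Pr(\tau>t)\le e^{\bar\tau/H}$. Markov's inequality finishes the proof. ∎

**Lemma 6.** Each sampled pair satisfies $n_z\ge nw_z/(24\bar\tau_z)$ with probability at least $1-e^{-L}$.

*Proof.* Let $b=\lfloor nw_z\rfloor$. Since $nw_z\ge n/H\ge1$, we have $b\ge nw_z/2$. If $X=\mathcal S$, then $n_z=b$ and we are done.

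Otherwise $w_z=1$ and $b\ge12HL$. The excursion length satisfies the hypothesis of Lemma 5, where $\chi(t)$ is the probability that the unstopped chain avoids $X$ at times $1,\dots,t$. Take $m=\lceil b/(12\bar\tau_z)\rceil\le b/(6\bar\tau_z)$. Then $\Pr(n_z<m)\le e^{-b/(6H)}\le e^{-L}$. ∎

Monotonicity of the tests gives the following fact about grid vectors.

> **(M)** If $u\ge u'$, $u(x)=u'(x)$, and $u'$ is certified at $x$, then $u$ is certified at $x$.

It has two consequences. First, if two vectors are certified at a state, so is their pointwise maximum. Second, Step 3 of Algorithm 1 never lowers a coordinate below that of a vector certified on all of $X$. Thus $\underline u$ is the greatest grid vector certified on all of $X$.

### C.3 Proof for Lemma 2

Fix a sampled pair $z$ at a state $x$. For each grid value $\theta$, let $u^\theta$ be the greatest grid vector with $u^\theta(x)=\theta$ that is certified on $X\setminus\{x\}$. It exists because the set of such vectors is finite, is closed under maxima, and contains the vector that vanishes on $X\setminus\{x\}$. It does not depend on the excursions from $z$. Put $f^\theta=u^\theta-\theta$.

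*Step 1: if $\theta=\underline u(x)$, then $u^\theta=\underline u$.* By definition $u^\theta\ge\underline u$. By (M), $u^\theta$ is then certified at $x$ as well, so $u^\theta\le\underline u$.

*Step 2: $f^\theta$ is pointwise nonincreasing in $\theta$.* Let $\theta'<\theta$. Define a grid vector by $u'=\max\{u^\theta-(\theta-\theta'),0\}$ on $X$. Then $u'(x)=\theta'$, and $u'\ge u^\theta-(\theta-\theta')$ on all of $\bar X$. At any $x'\in X\setminus\{x\}$ with $u'(x')>0$,
$$u'-u'(x')\ge u^\theta-u^\theta(x').$$
Some pair at $x'$ accepts the right side, and hence the left side. So $u'$ is certified on $X\setminus\{x\}$. This gives $u^{\theta'}\ge u'$, and thus $f^{\theta'}\ge f^\theta$.

*Step 3: one test controls all values of $\theta$.* Condition on the data of all pairs other than $z$. Let $\theta^*$ be the least grid value with $Q_zf^{\theta^*}\le0$. It exists because $f^1\le0$. The products $\prod_{t\le m}(1+\lambda f^{\theta^*}(Y_{z,t}))$ form a nonnegative supermartingale in $m$. Hence $z$ accepts $f^{\theta^*}$ with probability at most $e^{-L}$.

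Now suppose that $z$ accepts $\underline u-\underline u(x)$ although $Q_z\underline u\le\underline u(x)$. By Step 1, $\underline u(x)\ge\theta^*$. By Step 2, $z$ then accepts $f^{\theta^*}$. So this event has probability at most $e^{-L}$.

*Step 4: conclusion.* Take a union bound over the sampled pairs, and use (4) for the trusted pairs. With probability at least $1-|Z|e^{-L}$,
$$Q_{(x,\pi(x))}\,\underline u\ge\underline u(x)\qquad\text{for all }x\in X.$$
The inequality is trivial where $\underline u(x)=0$.

The policy $\pi$ follows $\hat\pi$ outside $X$. Along the successive visits of a run of $\pi$ to $\bar X$, the value of $\underline u$ is therefore a bounded submartingale. The run ends almost surely, so $\underline u(x)$ is at most the probability $v_x^\pi/H$ that it ends in $\top$. ∎

### C.4 Proof for Lemma 3

Here $D>0$. Fix a deterministic optimal policy $\pi^*$. By Lemma 1, it uses pairs of $Z$ on $X$ and agrees with $\hat\pi$ elsewhere. Let $u^*=v^*/H$ on $X$, with $u^*(\top)=1$ and $u^*(\bot)=0$. Then $u^*(x)=Q_zu^*$ for $z=(x,\pi^*(x))$.

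*Step 1: charges.* Define
$$\kappa_z=\frac{\bar\tau_z}{Hw_z}\ \text{ for sampled }z,\qquad\kappa_z=\frac1H+\frac{4D}\lambda\ \text{ for trusted }z.$$
We claim that
$$\frac1H\le\kappa_z\le\frac{\bar\tau_z}H+\frac{g(z)}{H^2D}.\tag{7}$$
The lower bound is clear, and so is the upper bound when $w_z=1$. If $0<w_z<1$, then $\bar\tau_z=1$ and $\kappa_z=g(z)/(H^2D)$. If $z$ is trusted, then $\epsilon g(z)\ge64H^3D^2$, so $4D/\lambda=64HD/\epsilon\le g(z)/(H^2D)$.

Let $c(x)$ be the expected sum of the charges over the excursions of a run of $\pi^*$ from $x$. Put $c(\top)=c(\bot)=0$. Then $c(x)=\kappa_z+Q_zc$ for $z=(x,\pi^*(x))$.

Along the run, the terms $\bar\tau_z$ have expected sum $H$, the mean length of the run. The terms $g(z)$ have expected sum at most $H^2D$, by Lemma 1. So (7) gives $0\le c\le2$.

*Step 2: a candidate vector.* Let $\psi(t)=t-4\lambda t(1-t)$. It fixes $0$ and $1$, and $\psi'\in[\frac12,\frac32]$ on $[0,1]$. Define
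$$y=\max\{u^*-\lambda c,\ 0\},\qquad u=\lfloor M\psi(y)\rfloor/M .$$
The grid vector $u$ does not depend on the data, and
$$u\ge u^*-2\lambda-\lambda-1/M\ge u^*-4\lambda .$$
Since $\underline u$ is the greatest certified vector, it suffices to show that $u$ is certified at each $x\in X$ with probability at least $1-2e^{-L}$.

*Step 3: a drift inequality.* Fix $x$ with $u(x)>0$, so that $y(x)>0$. Let $z=(x,\pi^*(x))$ and $\Delta=y-y(x)$. Then
$$Q_z\Delta\ge Q_z(u^*-\lambda c)-\big(u^*(x)-\lambda c(x)\big)=\lambda\kappa_z .$$
The function $f_0=\psi(y)-\psi(y(x))$ satisfies
$$f_0=\psi'(y(x))\,\Delta+4\lambda\Delta^2,\qquad|f_0|\le\tfrac32|\Delta| .$$
With $\varphi(t)=t-\frac32\lambda t^2$, it follows that
$$Q_z\varphi(f_0)\ge\tfrac12\lambda\kappa_z+\big(4-\tfrac{27}8\big)\lambda\,Q_z\Delta^2\ge\tfrac12\lambda\kappa_z .$$
The tested function $f=u-u(x)$ differs from $f_0$ by at most $1/M$. The map $\varphi$ is $2$-Lipschitz on $[-1,1]$, and $2/M\le\lambda/(4H)\le\lambda\kappa_z/4$. Therefore
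$$Q_z\varphi(f)\ge\lambda\kappa_z/4.\tag{8}$$

*Step 4: acceptance.* If $z$ is trusted, (8) gives $Q_zf\ge D$. By (4), $z$ accepts $f$.

Suppose $z$ is sampled. For $|s|\le1/8$ we have $(1+s)^{-1}\le1-s+\frac32s^2$. By (8),
$$Q_z\frac1{1+\lambda f}\le1-\lambda Q_z\varphi(f)\le e^{-\lambda^2\kappa_z/4}.$$
So $e^{m\lambda^2\kappa_z/4}\prod_{t\le m}(1+\lambda f(Y_{z,t}))^{-1}$ is a nonnegative supermartingale in $m$. With probability at least $1-e^{-L}$ it stays below $e^L$.

By Lemma 6, $n_z\ge n/(24H\kappa_z)$ with probability at least $1-e^{-L}$. When both events hold,
$$\sum_{t\le n_z}\ln\big(1+\lambda f(Y_{z,t})\big)\ge\frac{n\lambda^2}{96H}-L=\frac{256}{96}L-L\ge L .$$
Thus $z$ accepts $f$. ∎

### C.5 Proof for Theorem 3

If $N_{\rm eff}=0$, no samples are drawn and Lemma 1 applies. Otherwise the weights in $Z$ sum to $N_{\rm eff}+|X|\le2N_{\rm eff}$. Since $n=2^{16}H^3L\epsilon^{-2}$, the sample bound follows.

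We have $|X|\le K$ and $|Z|\le2K$. By Lemmas 2 and 3, with probability at least $1-4Ke^{-L}$,
$$v_x^*-v_x^\pi\le4H\lambda=\epsilon/4\qquad\text{for all }x\in X.$$
From a state outside $X$, both $\pi$ and $\pi^*$ follow $\hat\pi$ until they reach $\bar X$. The loss at such a state is an average of losses on $\bar X$, so it is also at most $\epsilon/4$. ∎

### C.6 Proof for Theorem 4

*Budget.* By Theorem 3, each call with $\ell<J$ uses at most $T/(3J)$ samples, and the call with $\ell=J$ uses at most $T/3$. There are $J+2\le3J$ candidates, and Step 4 spends at most $6Hm\le T/(9J)$ samples on each. The total is at most $T$.

*Part (a).* The second inequality follows from Lemma 1. The first is trivial if $m<L$, so assume $m\ge L$ and condition on the candidates.

By Lemma 5 with $\chi\equiv1$, a given candidate exceeds its step limit with probability at most $e^{-m}\le e^{-L}$. By Hoeffding's inequality, its frequency over $m$ complete runs differs from $v^\pi(q)/H$ by more than $\zeta$ with probability at most $2e^{-L}$. With probability at least $1-9Ke^{-L}$, neither happens for any candidate. Step 5 then ensures
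$$v^{\bar\pi}(q)\ge v^{\hat\pi}(q),\qquad v^{\bar\pi}(q)\ge\max_\ell v^{\pi_\ell}(q)-4H\zeta.\tag{9}$$
This proves (a).

*Part (b).* Put $W=N_{\rm eff}(\mathrm{Dist},\epsilon)$. If $\epsilon\ge H$, there is nothing to prove. If $W=0$, then $\hat\pi$ is optimal and (a) applies. So assume $\epsilon<H$ and $W\ge1$.

The minimum in (5) is then at least $J$, which gives $m\ge32H^2L/\epsilon^2$. Hence $m\ge L$ and $4H\zeta\le\epsilon/2$.

We claim that some index $\ell$, not depending on the samples, satisfies $\epsilon_\ell<2\epsilon$ and $D_\ell\ge\mathrm{Dist}$. If the minimum in (5) is $K$, take $\ell=J$. Otherwise (5) gives $\epsilon_\ell^2\le4^\ell\epsilon^2/W$ for all $\ell<J$, and in particular $\epsilon_0\le\epsilon$. There are two cases.

- If $\epsilon_{J-1}<\epsilon$, take $\ell=J-1$. Since $4^{J-1}\ge K$, we have $D_\ell=2$.
- Otherwise take the least $\ell$ with $\epsilon_\ell\ge\epsilon$. Then $\epsilon_\ell<2\epsilon$ and $4^\ell\ge W\ge N_{\rm eff}(\mathrm{Dist},\epsilon_\ell)$, so $D_\ell\ge\mathrm{Dist}$.

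For this index $\epsilon_\ell<2H$, so CVD is called. By Theorem 3, $\pi_\ell$ is $\epsilon/2$-optimal with probability at least $1-4Ke^{-L}$. Together with (9), this shows that $\bar\pi$ is $\epsilon$-optimal with probability at least $1-13Ke^{-L}=1-\delta$. ∎

## Appendix D: Discussion of Future Directions

**Individual predictions.** Theorem 1 concerns the hardest prediction with a given number of states and given gaps. A particular prediction may be easier, for example when its transitions are nearly deterministic. We do not characterize the cost of each individual prediction.

**Constant confidence.** Our upper bounds contain $\log(K/\delta)$, while our lower bounds contain $\log(1/\delta)$. We leave open whether the weighted bound holds with the smaller factor.

**All initial states.** Theorem 3 controls every initial state. Theorem 4, like the main theorem of [10], controls a given initial distribution. An all-states version of Theorem 4 would need a different rule for selecting among the candidates.
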